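\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}

\newcommand{\IND}{\mathrm{IND}}
\newcommand{\CON}{\mathrm{CON}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\WSEP}{\mathrm{WSEP}}
\newcommand{\WSEPf}{\mathrm{WSEPf}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\tr}{tr}

\title{A Shorter Way Around the Map of Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation instance with $n \geq 2$ agents, $m \geq n$ goods, and normalized
additive utilities is a row-stochastic matrix $U$.
\citet{bbg+25} place such an instance on a map according to its two largest
singular values, and they bound this map on four sides.
We give a simpler proof of their characterization, including its equality
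conditions and extreme instances.
The four sides are read off from the rank, the row sums, the trace, and the
blocks of $U^T U$, and a single line segment replaces their piecewise
interpolation along the East side.
We also determine exactly which points of that side are attained.
\end{abstract}

\section{Introduction}
In recent years, \emph{maps} have become a popular way of surveying the inputs
to problems in social choice.
The idea goes back to \citet{sfs+20}, who drew elections as points in the plane
such that similar elections lie close to each other.
To help readers find their way, \citet{bbf+21} added a few extreme elections and
connected them by paths of convex combinations.

\citet{bbg+25} brought this approach to the allocation of indivisible goods.
They observed that the axes of their empirical map closely follow the two largest
singular values $\sigma_1, \sigma_2$ of the utility matrix, and therefore took
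these two numbers as the coordinates of an \emph{explicit map}.
Their main theoretical result describes the outline of this map.
It consists of four theorems, one per compass direction, each of which gives an
inequality, a condition for equality, and instances that attain it.

Two of the four proofs take only a few lines.
Most of the effort goes into the South side, whose equality case is extracted
from a chain of norm inequalities, and into the East side, where two extreme
instances must be connected without leaving the boundary.
For the latter task, \citeauthor{bbg+25} travel through a sequence of
intermediate instances whose length grows with the number of agents.
Is this detour necessary?

We are not aware of another proof of the whole characterization, but the South
side has a longer history.
\citet[inequality~(5) and Theorem~10]{nikiforov07} shows that the largest
singular value of a nonzero, nonnegative $n \times m$ matrix is at least the sum
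of its entries divided by $\sqrt{nm}$, with equality iff the row sums are all
equal and the column sums are all equal.
This contains the South theorem.
Earlier still, \citet{cs57} proved that the largest eigenvalue of a graph is at
least its average degree, with equality iff the graph is regular.

\subsection{Our Approach and Results}
In Section~\ref{sec:explicit}, we recover all four theorems, for all
$m \geq n \geq 2$, from the matrix $U^T U$.
Two observations shorten the proof.
First, the row sums of $U^T U$ are the column sums of $U$.
Hence, the classical argument for the bound of \citeauthor{cs57} settles the South
side, including both directions of the equality case.
Second, no detour is needed in the East: once the two extreme instances are
suitably labeled, \emph{the straight line between them stays on the boundary}.
For the West and North sides, we keep the arguments of \citeauthor{bbg+25}, with
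only cosmetic changes.

Whereas the original East theorem gives a sufficient condition, we add a
necessary and sufficient one, and we find the exact endpoints of this side
(Section~\ref{sec:east}).
The proof of the four theorems does not rely on this addition.

\section{Preliminaries}
Fix a number $n \geq 2$ of agents and a number $m \geq n$ of goods.
An \emph{instance} is a matrix $U \in \mathbb{R}_{\geq 0}^{n \times m}$ whose
rows sum to $1$, where $u_{i,j}$ is the utility of agent $i$ for good $j$.
Agent $i$ \emph{values} $j$ if $u_{i,j} > 0$, and is \emph{single-minded} if they
value just one good.
The \emph{demand} for $j$ is the column sum $d_j = \sum_i u_{i,j}$; the demands
add up to $n$.
To \emph{relabel} an instance means to permute its rows and columns.

We write $\one$ for an all-ones vector, $\norm{\cdot}$ for the Euclidean norm, and
$A \oplus B$ for the block-diagonal matrix with rectangular blocks $A$ and $B$.
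The block $B$ may have no rows, in which case it only contributes zero columns and
$\sigma_1(B) = 0$.

\subsection{Characteristic Instances}
Let $k = \lfloor n/2 \rfloor$ and $\ell = \lfloor m/n \rfloor$.
The following instances are those of \citet{bbg+25}, who likewise specify the last
three only up to relabeling.
\begin{description}
\item[Indifference (IND).] Every utility equals $1/m$.
\item[Contention (CON).] All agents are single-minded and want the first good.
\item[Wide separability (WSEP).] Each agent has utility $1/\ell$ for each of $\ell$
  goods that nobody else values. The other $m - n\ell$ goods have no demand.
\item[Its variant WSEPf.] Each agent has utility $n/m$ for each of $\ell$ goods
  that nobody else values, and $1/m$ for each of the $m - n\ell$ leftover goods.
\item[Bicontention (BIC).] All agents are single-minded: $k$ of them want one good,
  $k$ want a second good, and, if $n$ is odd, the last agent wants a third.
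\end{description}

\section{The Explicit Map}
\label{sec:explicit}
The explicit map sends an instance to the pair $(\sigma_1, \sigma_2)$ of its two
largest singular values.
It is drawn with $\sigma_1$ increasing to the North and $\sigma_2$ to the East.

\subsection{One Matrix for Four Sides}
We work with the $m \times m$ matrix
\[ H = U^T U, \qquad h_{j,j'} = \sum_i u_{i,j} \, u_{i,j'} \geq 0, \]
and use only textbook facts about it \citep{hj13}.
It is symmetric and positive semidefinite, it has the same rank as $U$, and its
two largest eigenvalues are $\sigma_1^2$ and $\sigma_2^2$.
These eigenvalues are continuous in $U$ and are unaffected by relabeling.
By Rayleigh's principle, every $x \in \mathbb{R}^m$ satisfies
\begin{equation}
\label{eq:rayleigh}
\norm{Ux}^2 = x^T H x \leq \sigma_1^2 \, \norm{x}^2,
\qquad \text{with equality iff } Hx = \sigma_1^2 \, x.
\end{equation}
Since $U \one = \one$, the row sums of $H$ are the demands:
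\begin{equation}
\label{eq:demand}
H \one = U^T \one = (d_1, \dots, d_m)^T.
\end{equation}

\subsection{The Four Sides of the Map}
\label{sec:sides}
We now state the characterization of \citet[Theorems~1--4]{bbg+25}.
Our version differs only in the East, where it specifies that the interpolation can
be taken to be a line segment.
The complete proofs are in Appendix~\ref{app:sides}.

\begin{theorem}[``West'']
\label{thm:west}
Every instance has $\sigma_2 \geq 0$, with equality precisely if all rows of $U$
coincide. Equality holds along the segment from $\IND$ to $\CON$.
\end{theorem}

\begin{theorem}[``South'']
\label{thm:south}
Every instance has $\sigma_1 \geq \sqrt{n/m}$, with equality precisely if every good
has demand $n/m$. Equality holds along the segment from $\IND$ to $\WSEPf$.
\end{theorem}

\begin{theorem}[``North'']
\label{thm:north}
Every instance has $\sigma_1 \leq \sqrt{n - \sigma_2^2} \leq \sqrt{n}$.
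The first inequality is tight precisely if all agents are single-minded and at most
two goods have positive demand.
It is tight for $\CON$ and, when $n$ is even, for $\BIC$.
\end{theorem}

\begin{theorem}[``East'']
\label{thm:east}
Every instance has $\sigma_2 \leq \sigma_1$.
Equality holds whenever $U$ can be relabeled into $A \oplus A \oplus B$ with
$\sigma_1(A) \geq \sigma_1(B)$.
For a suitable labeling of $\BIC$, equality holds along the segment from $\WSEP$
to $\BIC$, endpoints included.\footnote{Every interpolation needs some freedom of
labeling. For $n = m = 2$, the only instances with $\sigma_1 = \sigma_2$ are the two
permutation matrices, so no path on the boundary joins them.}
\end{theorem}

To see the idea behind the last segment, let $n = m = 5$.
We pair up four of the agents and let the second agent in each pair gradually adopt
the preferences of the first:
\[
\begin{pmatrix} 1 & 0 \\ t & 1-t \end{pmatrix} \oplus
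\begin{pmatrix} 1 & 0 \\ t & 1-t \end{pmatrix} \oplus
\begin{pmatrix} 1 \end{pmatrix}, \qquad 0 \leq t \leq 1.
\]
This leads from $\WSEP$ to $\BIC$.
The two large blocks remain identical, and the leftover agent cannot overtake them
because it merely copies one of their rows.

\subsection{Completing the East Side}
\label{sec:east}
The condition in Theorem~\ref{thm:east} is not necessary, because the two blocks only
need to agree in their largest singular value.
Part~(a) of the next theorem, which is a standard consequence of Perron--Frobenius
theory, says that this is all that can happen.
Part~(b) derives the extent of the East side.
We prove both in Appendix~\ref{app:east}.

\begin{theorem}
\label{thm:exact}
Let $\rho$ be the minimum of $\max\{a/b, \, (n-a)/(m-b)\}$ over all integers
$1 \leq a < n$ and $1 \leq b < m$.
\begin{enumerate}
\item[(a)] An instance has $\sigma_1 = \sigma_2$ iff it can be relabeled into
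  $A \oplus A'$ with $\sigma_1(A) = \sigma_1(A')$.
\item[(b)] For $s \geq 0$, some instance has $\sigma_1 = \sigma_2 = s$ iff
  $\rho \leq s^2 \leq \lfloor n/2 \rfloor$.
  The South-East corner $s^2 = n/m$ is attained iff $\gcd(n,m) > 1$.
\end{enumerate}
\end{theorem}

Thus, $\BIC$ marks the upper end of the East side even for odd $n$, whereas $\WSEP$
need not mark the lower end.
For $4 \times 6$ instances, for example, $\WSEP$ lies at $s^2 = 1$, but $\rho = 2/3$.

\subsection{Comparison of the Proofs}
In the South, \citet{bbg+25} first prove the inequality with a test vector.
They then derive equal demands from a separate nine-line chain, which uses the
Cauchy--Schwarz inequality, its equality case, and the operator norm of $U^T$.
Their arXiv text does not prove the converse, that equal demands force equality.
\citet{nikiforov07} obtains both directions by combining a bilinear bound, Rayleigh's
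principle, the inequality between arithmetic and quadratic means, and an inequality
of \citet{schur11}.
With \eqref{eq:demand}, it is enough to apply Rayleigh's principle once and to look at
the largest entry of an eigenvector.

In the East, the original path has up to $\lfloor n/2 \rfloor$ linear pieces.
It first concentrates each agent's utility on one private good, and then moves the
agents to the contested goods, two at a time.
The block condition has to be checked separately for $\WSEP$, for $\BIC$, for the first
piece, for the intermediate instances, and for the pieces between them.
Our path has one piece and one block decomposition, and a single check covers the path
and both of its endpoints.

\section{Conclusion}
The outline of the explicit map follows from four elementary features of $U^T U$, and
straight lines between characteristic instances run along three of its sides.
Like the original characterization, our results do not describe the full image of the
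map.
In particular, Theorem~\ref{thm:north} implies that the North arc is touched in only
finitely many points, and it would be interesting to know the true border between them.

\appendix
\section{Deferred Details from Section~\ref{sec:explicit}}

\subsection{Proofs for the Four Sides}
\label{app:sides}

\begin{proof}[Proof of Theorem~\ref{thm:west} (rank)]
The nonnegative number $\sigma_2$ vanishes iff $H$, and hence $U$, has rank at most one.
Rows that sum to $1$ are proportional only if they are equal, so this means that all
rows coincide.
They do so in every convex combination of $\IND$ and $\CON$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:south} (row sums)]
Taking $x = \one$ in \eqref{eq:rayleigh} gives $n \leq \sigma_1^2 \, m$.
If this is tight, then $H \one = (n/m) \one$, so all demands are $n/m$ by
\eqref{eq:demand}.
Conversely, let all demands be $n/m$, and scale an eigenvector $x$ of $H$ for
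$\sigma_1^2$ such that its largest entry is $x_j = 1$.
Then $\sigma_1^2 = \sum_{j'} h_{j,j'} \, x_{j'} \leq d_j = n/m$.
All demands are $n/m$ in $\IND$ and in $\WSEPf$, and thus in their convex combinations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:north} (trace)]
We have
\[ \sigma_1^2 + \sigma_2^2 \;\leq\; \tr H \;=\; \sum_{i,j} u_{i,j}^2
   \;\leq\; \sum_{i,j} u_{i,j} \;=\; n. \]
The second inequality is tight iff all agents are single-minded.
In that case, $H$ is the diagonal matrix of the demands, so the first inequality is
tight iff at most two demands are positive.
Both conditions hold for $\CON$ and, when $n$ is even, for $\BIC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:east} (blocks)]
The inequality holds by definition.
If $U = A \oplus A \oplus B$ with $\sigma_1(A) \geq \sigma_1(B)$, then the largest
eigenvalue of $H = A^T A \oplus A^T A \oplus B^T B$ is $\sigma_1(A)^2$, and it occurs at
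least twice.

For the segment, divide the agents into two teams of size $k$, plus a team of one if $n$
is odd.
Let each team pick a good that its first member values in $\WSEP$, and label $\BIC$ such
that every agent wants their team's pick.
In $U_t = (1-t) \, \WSEP + t \, \BIC$, where $0 \leq t \leq 1$, different teams value
disjoint sets of goods, and the two teams of size $k$ are copies of each other.
Ordering agents and goods by team, with the unvalued goods of $\WSEP$ last, thus gives
$U_t = A_t \oplus A_t \oplus B_t$.
For even $n$, the block $B_t$ has no rows.
For odd $n$, it equals the first row of $A_t$ up to zero columns, since every first member
has utility $t + (1-t)/\ell$ for the team's pick and $(1-t)/\ell$ for $\ell - 1$ further
goods.
Dropping rows cannot increase $\norm{A_t x}$, so $\sigma_1(B_t) \leq \sigma_1(A_t)$ in
both cases.
\end{proof}

\subsection{Locations of the Characteristic Instances}
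For completeness, we also recover the coordinates given by \citet{bbg+25}.
For $\BIC$, the matrix $H$ is the diagonal matrix of the demands, so
$\sigma_1^2 = \sigma_2^2 = k$.
In each of the other four instances, $U U^T$, which has the same nonzero eigenvalues as
$H$, is of the form $\alpha I + \beta \one \one^T$.
Hence, $\sigma_1^2 = \alpha + n \beta$ and $\sigma_2^2 = \alpha$:
\[
\begin{array}{c|cccc}
 & \IND & \CON & \WSEP & \WSEPf \\ \hline
\beta & 1/m & 1 & 0 & (m - n\ell)/m^2 \\
\sigma_2^2 = \alpha & 0 & 0 & 1/\ell & \ell n^2/m^2 \\
\sigma_1^2 & n/m & n & 1/\ell & n/m
\end{array}
\]
By continuity, each of the three segments in Section~\ref{sec:sides} visits every point of
its side that lies between its endpoints.
If $n$ is even and divides $m$, these endpoints are the four corners of the map.

\subsection{Proof for the Extent of the East Side}
\label{app:east}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
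(a) If $U = A \oplus A'$ with $\sigma_1(A) = \sigma_1(A')$, then the largest eigenvalue of
$H = A^T A \oplus A'^T A'$ is repeated.
Conversely, if $\sigma_1 = \sigma_2$, the top eigenspace of $H$ contains a nonzero
$x \perp \one$.
Write $x = p - q$, where $p, q \geq 0$ have disjoint supports; both are nonzero.
Since $p^T H q \geq 0$,
\[ \sigma_1^2 \norm{x}^2 = x^T H x \leq p^T H p + q^T H q
   \leq \sigma_1^2 \big(\norm{p}^2 + \norm{q}^2\big) = \sigma_1^2 \norm{x}^2. \]
By \eqref{eq:rayleigh}, $p$ and $q$ are therefore eigenvectors for $\sigma_1^2$.
Let $P$ be the support of $p$.
For $j \notin P$, we get $0 = (Hp)_j = \sum_{j' \in P} h_{j,j'} \, p_{j'}$, so no agent
values both $j$ and a good in $P$.
Hence, $U$ can be relabeled into $A \oplus A'$, where $A$ has the columns in $P$.
The vectors $p$ and $q$ show that $\sigma_1(A) = \sigma_1(A') = \sigma_1$.

(b) Both blocks in part~(a) are nonzero, so they have sizes $a \times b$ and
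$(n-a) \times (m-b)$ for some $1 \leq a < n$ and $1 \leq b < m$.
Any row-stochastic $a \times b$ matrix has $a/b \leq \sigma_1^2 \leq a$, by
\eqref{eq:rayleigh} with $x = \one$ and by the trace bound above.
Every value in this range occurs: if all rows equal $u$, then
$\sigma_1^2 = a \norm{u}^2$, and $\norm{u}^2$ ranges over $[1/b, 1]$.
The attained values of $s^2$ thus form the union of the (possibly empty) intervals
\[ \Big[ \max\Big\{\frac{a}{b}, \frac{n-a}{m-b}\Big\}, \; \min\{a, n-a\} \Big], \]
all of which lie in $[\rho, k]$.
The choice $a = b = k$ gives $[1, k]$.
In particular, $\rho \leq 1$, and a pair attaining $\rho$ covers $[\rho, 1]$.

Finally, $n/m$ is an average of $a/b$ and $(n-a)/(m-b)$ with positive weights.
Therefore, $\rho \geq n/m$, with equality iff $a/b = n/m$ for some admissible pair, that
is, iff $\gcd(n,m) > 1$.
\end{proof}

\end{document}
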